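\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\err}{\operatorname{err}}

\title{Limits of Privacy Preserving Reinforcement Learning\\
with Multi-dimensional Inputs and One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cong, Gan, Qin and Yan state a sample complexity of
$\tilde O((1+\sqrt{H/\rho})H^3\alpha^{-2})$ for private offline reinforcement
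learning with continuous states, continuous actions and one-sided feedback.
Here $H$ is the horizon, $\alpha$ the optimality gap, and $\rho$ the budget for
zero-concentrated differential privacy. We determine how far this rate can be
improved for Lipschitz systems driven by a random input of dimension $k\ge2$,
such as a demand vector. With $d$ action coordinates, a state dimension that
exceeds $k$ and is comparable to $d\le 2^k$, and unit Lipschitz constants, the
minimax sample complexity is
\[
\tilde\Theta\Bigl(\frac{dH^3}{\alpha^2}+d\sqrt{\frac{kH}{\rho}}\,
\min\Bigl\{\frac{H^3}{\alpha^2},\Bigl(\frac{H^2}{\alpha}\Bigr)^{\frac{2k}{k+2}}\Bigr\}\Bigr).
\]
Thus privacy can multiply the whole non-private complexity by $\sqrt{H/\rho}$.
This already happens with six input coordinates and $\alpha=1$, under full
feedback and with radial rewards. At finer accuracies, the privacy term
improves from $\alpha^{-2}$ to $\alpha^{-2k/(k+2)}$ and no further.
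\end{abstract}

\section{Introduction}

Under one-sided feedback, a single observation tells the learner what would
have happened at every state-action pair below a boundary. Lost-sales inventory
control is the standard example: the sales recorded at one stock level
determine the sales at all lower levels. One record can therefore be reused
across a continuum of decisions, which makes offline reinforcement learning
(RL) sample-efficient in continuous spaces. The same reuse is a difficulty for
privacy, because one record can then influence the entire policy.

\citet{cong} introduced private offline RL with multi-dimensional one-sided
feedback. For their algorithm \texttt{POOL} they state the sample complexity
\begin{equation}\label{eq:pool}
\tilde O\bigl((1+E_\rho)H^3\alpha^{-2}\bigr),\qquad
E_\rho=\tilde\Theta\bigl(\sqrt{H/\rho}\bigr),
\end{equation}
and compare it with a non-private lower bound. That comparison leaves the
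factor $E_\rho$ unexplained. One might expect it to be removable, since in a
fixed tabular problem privacy only adds a term of order $\alpha^{-1}$
\citep{qiao}.

We show that the factor is necessary in general, and we find the optimal rate
when it is not. We work with known Lipschitz dynamics driven by a
$k$-dimensional input of unknown distribution. This class contains the
lost-sales application of \citet{cong}. A lower bound for it is also a lower
bound for their general model, in which the learner knows less.

\medskip\noindent\textbf{Technical Innovations.}
Lower bounds for private query release have the $\alpha^{-2}$ dependence that
we need \citep{buv,lyu}, but they concern numerical answers to a one-stage
problem. Placing such a problem at one stage and paying the outcome for $H$
steps leads only to the scale $H^2\alpha^{-2}$. We gain a further $H^{3/2}$ by
letting $H/2$ independent problems steer a single random walk. Smoothness and
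the length of the walk impose two different limits on its step size, and these
produce the two regimes of the rate. The matching algorithm combines two
private estimators of the Bellman backup, one for each limit.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Literature & Setting & Bound & Privacy term (logarithms omitted)\\
\midrule
\citet{qiao} & tabular & upper & $|\mathcal S|H^{5/2}/(\bar d_m\alpha\sqrt\rho)$\\
\citet{cong} & continuous, one-sided & upper & $\sqrt{H/\rho}\;H^3/\alpha^2$\\
\textbf{Theorem~\ref{thm:lower}} & $k$-dim.\ input, full feedback & lower & $d\sqrt{kH/\rho}\;\Psi$\\
\textbf{Theorem~\ref{thm:upper}} & $k$-dim.\ input, one-sided & upper & $(w+d)\sqrt{kH/\rho}\;\Psi$\\
\bottomrule
\end{tabular}
\caption{The number of additional records due to privacy. The state and action
dimensions are $w$ and $d$, the smallest positive behavior occupancy is
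$\bar d_m$, and $\Psi\le H^3/\alpha^2$ is defined in \eqref{eq:psi}.}
\end{table}

\noindent\textbf{Our Contributions.}
\begin{itemize}
\item \textbf{Lower Bound:} Every private learner needs
$\tilde\Omega(H^{7/2}/(\alpha^2\sqrt\rho))$ records for $1\le\alpha\le c_0H$,
already with seven state coordinates, one action coordinate and six input
coordinates. Theorem~\ref{thm:lower} gives the bound for general dimensions and
accuracies.
\item \textbf{Matching Algorithm:} Theorem~\ref{thm:upper} attains this bound
under one-sided feedback. When $w=O(d)$, the two theorems agree up to
logarithms in the horizon, accuracy, privacy budget, Lipschitz constant and
dimensions.
\item \textbf{Sharp Threshold:} With unit Lipschitz constants and fixed
dimensions, the privacy term in \eqref{eq:pool} is optimal for
$\alpha\ge H^{(6-k)/4}$. Below this threshold its optimal dependence on
accuracy is $\alpha^{-2k/(k+2)}$.
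\end{itemize}

\noindent\textbf{Related Work.}
Private offline policy learning was developed by \citet{qiao}, on whose tabular
analysis \texttt{POOL} builds. For online tabular RL, \citet{vietri} prove a
lower bound with an additive cost under joint privacy, and \citet{garcelon}
prove a multiplicative cost under local privacy. Our learner is a trusted
curator with access to all raw records.

Without privacy, \citet{gong} study RL with one-sided and full feedback, and
\citet{qin} study the information limits of multistage inventory control.
Minimax bounds for decision processes with exogenous randomness appear in
\citet{wan} and \citet{pla}. We use the total-variance argument of
\citet{azar} to obtain the factor $H^3$.

Our privacy tools come from query release. Combining a fingerprinting problem
with a reconstruction problem, by giving each record a type, is due to
\citet{buv}; \citet{lyu} give a direct and sharper analysis. Each stage of our
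hard instance follows this pattern, and our correlation identity is a version
of the one in \citet{dssuv}. For the upper bound we adapt the relative-error
framework PREM of \citet{prem}, which builds on private multiplicative weights
\citep{hr}, and the chaining idea of \citet{bbns}. Our contribution is the
minimax rate for sequential decisions. We know of no earlier lower bound that
matches \eqref{eq:pool}.

\medskip\noindent\textbf{Notation.}
We write $[H]=\{1,\dots,H\}$, $x^+=\max\{x,0\}$, and $\clip_I$ for projection
onto an interval $I$. Inequalities, $\wedge$ and $\vee$ act on vectors
coordinatewise, and $\mathbf 1$ is the all-one vector. The symbols
$\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers
of logarithms of the numerical parameters. They hide no polynomial dependence
on any dimension.

\section{Preliminaries}

Section~\ref{sec:model} describes the decision problem and the data, and
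Section~\ref{sec:dp} fixes the privacy notion.

\subsection{Multi-dimensional RL with Exogenous Inputs}\label{sec:model}

States lie in $[0,1]^w$, actions lie in $[0,1]^d$, and $b=(s,a)$ denotes a
state-action pair. An episode starts from $s_1\sim d_1$. At stage $h\in[H]$ the
agent receives $r_h(b_h)\in[0,1]$ and moves to
\[
s_{h+1}=f_h(b_h,\xi_h).
\]
The inputs $\xi_h\in[0,1]^k$ are independent of each other and of $s_1$. Their
laws are unknown and may vary with $h$. The learner knows $f_h$, $r_h$ and
$d_1$.

\begin{assumption}\label{asp}
There are a known $L\ge1$ and a known norm $\|\cdot\|\le\|\cdot\|_\infty$ on
$\mathbb R^w$ such that, with $\dist(b,b')=\|s-s'\|+\|a-a'\|_\infty$,
\[
\|f_h(b,\xi)-f_h(b',\xi')\|\le\dist(b,b')+\|\xi-\xi'\|_\infty,\qquad
|r_h(b)-r_h(b')|\le L\dist(b,b').
\]
\end{assumption}

We call a reward \emph{radial} if it is a Lipschitz function of $\|b\|_2$. This
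is Assumption~1 of \citet{cong}. Our hard instances have radial rewards; our
algorithm does not require them.

\paragraph{Value Functions.}
The value of a policy is $v^\pi=\E_\pi\sum_hr_h(b_h)$, and
$v^\star=\max_\pi v^\pi$. For a function $V$ of the state, put
$P_hV(b)=\E V(f_h(b,\xi_h))$.

\paragraph{One-Sided Feedback.}
Each stage has a known boundary $\lambda_h\in[0,1]^{w+d}$.

\begin{definition}[One-Sided Feedback]
A record is $(o_1,\dots,o_H)$, where $o_h=\chi_h(\xi_h)\in[0,1]^k$ for a known
censoring map $\chi_h$ satisfying
$f_h(b,\chi_h(\xi))=f_h(b,\xi)$ for all $\xi$ and all $b\le\lambda_h$.
\emph{Full feedback} is the case $\lambda_h=\mathbf 1$, $\chi_h(\xi)=\xi$.
\end{definition}

We measure how far a policy leaves the observable region by
\[
\Out(\pi)=\E_\pi\sum_{h=1}^H\dist(b_h,b_h\wedge\lambda_h).
\]
An instance is \emph{covered} if $\Out(\pi^\star)=0$ for some optimal policy
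$\pi^\star$. Every full-feedback instance is covered.

\paragraph{Objective.}
Given $n$ independent records, the learner must publish a policy
$\widetilde\pi$ with $v^\star-v^{\widetilde\pi}\le\alpha$.

\subsection{Differential Privacy}\label{sec:dp}

Two datasets are neighbors if one is obtained from the other by replacing one
entire record.

\begin{definition}[$\rho$-zCDP, \citealp{bs}]
An algorithm is $\rho$-zCDP if, for all neighbors and all $t>1$, the R\'enyi
divergence of order $t$ between its two output laws is at most $\rho t$.
\end{definition}

The \emph{minimax sample complexity} $n^\star$ is the least $n$ with the
following property. For every known system satisfying Assumption~\ref{asp},
some $\rho$-zCDP learner meets the objective with probability at least $19/20$
under all input laws for which the instance is covered.

\section{A Hard Instance and a Matching Algorithm}\label{sec:design}

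Both constructions are governed by the quantity
\begin{equation}\label{eq:psi}
\Psi=\min\Bigl\{\frac{H^3}{\alpha^2},\
\Bigl(\frac{LH^2}{\alpha}\Bigr)^{\frac{2k}{k+2}}\Bigr\}.
\end{equation}

\subsection{Design Overview}

We first outline the lower bound, ignoring constants and logarithms. Complete
proofs are in the appendix.

\begin{itemize}
\item \textbf{Step 1: Hidden Biases.} Each input has one of $dM$ types and
carries $k$ biased signs. The biases depend on the type and on the stage. A
private learner with fewer than $dM\sqrt{kH/\rho}$ records has little
correlation with them.
\item \textbf{Step 2: A Controlled Walk.} The signs move one state coordinate
in steps of size $\tau$. A Hadamard matrix mixes the types, so an agent that
knows the biases gains a drift $\tau/\sqrt M$ per stage. The endpoint of the
walk is paid for $H/2$ stages at slope $L$. Knowing the biases is therefore
worth $LH^2\tau/\sqrt M$.
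\item \textbf{Step 3: Two Limits on the Step.} Lipschitz dynamics require
$\tau\lesssim M^{-1/k}$. Keeping the reward in $[0,1]$ requires
$\tau\lesssim1/(L\sqrt H)$. The largest $M$ for which the biases are still
worth $\alpha$ is $M\approx\Psi$.
\end{itemize}

The algorithm is backward induction with budget $\rho/H$ per stage. It uses
either the smoothness of the backups or their small total variance, according
to which of the two limits is tighter.

\subsection{Key Ingredients}\label{sec:ingredients}

For the hard instance, assume $H\ge2$, $2\le k<w$ and $d\le\min\{w,2^k\}$. Put
$T=\lfloor H/2\rfloor$. The construction has three parameters: a power of two
$M\ge1$, a bias level $\beta\in(0,1]$, and a step $0<\tau\le1/(16M^{1/k})$. Let
$W\in\{\pm1\}^{M\times M}$ be a Hadamard matrix, so that $W/\sqrt M$ is
orthogonal.

\paragraph{Labeled Inputs.}
A \emph{label} is a tuple $(j,m,l,x)\in[d]\times[M]\times[k]\times\{\pm1\}^k$.
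There are at most $8^kM$ labels. Identify them with distinct points of the
regular grid in $[0,1]^k$ that has $\lceil8M^{1/k}\rceil$ points per axis,
endpoints included. Distinct labels are then at $\ell_\infty$ distance at least
$2\tau$.

The unknown parameter is an array
$\mu\in[-1,1]^{[T]\times[d]\times[M]\times[k]}$. For $h\le T$ the input is a
label $\xi_h=(j_h,m_h,l_h,x_h)$. The triple $(j_h,m_h,l_h)$ is uniform. Given
this triple, the coordinates of $x_h$ are independent, with
\[
\E x_{h,l}=\beta\mu_{h,j_h,m_h,l}\qquad(l\in[k]).
\]
For $h>T$ the input is zero.

\paragraph{The Controlled Walk.}
Write $s=(z,u)$ with $z\in[0,1]$ and $u\in[0,1]^{w-1}$, and use the norm
$\|s\|=\frac12(|z|+\|u\|_\infty)$. The vector $u$ stores the preceding input,
padded with zeros. Initially $z=1/(2L)$ and $u$ is a uniform label
$(j_0,m_0,l_0,x_0)$. For labels $u=(j',m',l',x')$ and $\xi=(j,m,l,x)$, define
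\[
\phi(u,a,\xi)=\tau(2a_j-1)W_{m'm}\,x_{l'}.
\]
Since $|\phi|\le\tau\le\frac12$ and labels are $2\tau$-separated, $\phi$ is
$1$-Lipschitz for the sum of the three $\ell_\infty$ distances. Extend it to all
arguments with the same Lipschitz constant. Set
$z'=\clip_{[0,1/L]}(z-\phi(u,a,\xi))$ and
\[
f_h(b,\xi)=
\begin{cases}(z',\xi),&h<T,\\ \frac{z'}2\mathbf 1,&h=T,\\ s,&h>T,\end{cases}
\qquad
r_h(b)=
\begin{cases}0,&h\le T,\\[1mm]
\Bigl(1-\dfrac{L\|b\|_2}{2\sqrt{w+d}}\Bigr)^+,&h>T.\end{cases}
\]

\paragraph{Private Backups and Lipschitz Envelopes.}
We now return to a general instance. Set
\[
\theta=\frac{\alpha}{38H},\qquad \kappa=\frac\theta H,\qquad
\Lambda_h=\frac{(H-h+1)L}{H}.
\]
Divide each side of the box $[0,\lambda_h]$ into $\lceil L/\kappa\rceil$ equal
parts, and let $\mathcal B_h$ be the set of cell centers. Define
$\mathcal X\subset[0,1]^k$ in the same way. These grids are exponentially
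large, but the sample size will depend only on their logarithms.

Algorithm~\ref{alg} estimates the backups on $\mathcal B_h$, where the data
determine them. It extends them to all pairs by subtracting a distance penalty.
All values in the algorithm are divided by $H$.

\begin{algorithm}[ht]
\caption{Private value iteration with Lipschitz envelopes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} records $(o_h^i)_{i\in[n],h\in[H]}$, the known system,
and $\alpha,\rho,\delta$
\STATE \textbf{Initialize:} $V_{H+1}=0$
\FOR{$h=H$ down to $1$}
\STATE Round each $o_h^i$ to a nearest point of $\mathcal X$; let $\hat p_h$ be
the empirical law
\STATE Let $g_b(\xi)=V_{h+1}(f_h(b,\xi))$ for $b\in\mathcal B_h$
\STATE With budget $\rho/H$ and failure probability $\delta/(2H)$, release
estimates $\tilde g_b$ of $\E_{\hat p_h}g_b$; use Lemma~\ref{lem:variance} if
$\Psi=H^3/\alpha^2$, and Lemma~\ref{lem:smooth} otherwise
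\STATE $Q_h(b)=\clip_{[0,(H-h+1)/H]}\bigl(r_h(b)/H+
\max_{b'\in\mathcal B_h}\{\tilde g_{b'}-\Lambda_{h+1}\dist(b,b')\}\bigr)$
\STATE $V_h(s)=\max_aQ_h(s,a)$; let $\widetilde\pi_h(s)$ be the
lexicographically least maximizer
\ENDFOR
\STATE \textbf{Output:} $(\widetilde\pi_h)_{h\in[H]}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Our main result is the following lower bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,c_0>0$ with the following property. Let
$H\ge2$, $L\ge1$, $2\le k<w$, $1\le d\le\min\{w,2^k\}$, $0<\alpha\le c_0H$ and
$\rho>0$. There is a known system with full feedback and radial rewards,
satisfying Assumption~\ref{asp}, such that any $\rho$-zCDP learner that returns
an $\alpha$-optimal policy with probability at least $19/20$ under all input
laws needs
\[
n\ \ge\ \frac{c\,d}{\log(H^3/\alpha^2)}
\Bigl(\frac{H^3}{\alpha^2}+\sqrt{\frac{kH}{\rho}}\;\Psi\Bigr).
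\]
The same bound, with $\sqrt\rho$ replaced by $\epsilon$, holds for
$(\epsilon,\delta_0)$-differentially private learners when $\epsilon\le1$ and
$\delta_0\le\epsilon/\sqrt{kH}$.
\end{theorem}

The learned policy may be randomized and history-dependent. The bound also
applies if each record contains a trajectory of a fixed behavior policy and
the transitions at all state-action pairs. Indeed, these can be generated from
that record's inputs and independent coins, and doing so preserves the neighbor
relation.

The second result shows that the lower bound is attained even with censoring.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumption~\ref{asp} hold, $k\ge2$, $0<\alpha\le H$ and $0<\delta<1$.
(1) Algorithm~\ref{alg} is $\rho$-zCDP. (2) Given
\[
n=\tilde O\Bigl((w+d)\Bigl(\frac{H^3}{\alpha^2}
+\sqrt{\frac{kH}{\rho}}\;\Psi\Bigr)\Bigr)
\]
records, with probability at least $1-\delta$ its output satisfies
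\[
v^{\widetilde\pi}\ \ge\ v^\pi-\alpha-4LH\Out(\pi)
\qquad\text{for every policy }\pi.
\]
In particular, it is $\alpha$-optimal on covered instances.
\end{theorem}

\begin{corollary}[Minimax Rate]
Under the conditions of Theorem~\ref{thm:lower}, if $w=O(d)$, then
\[
n^\star=\tilde\Theta\Bigl(\frac{dH^3}{\alpha^2}+d\sqrt{\frac{kH}{\rho}}\,
\min\Bigl\{\frac{H^3}{\alpha^2},
\Bigl(\frac{LH^2}{\alpha}\Bigr)^{\frac{2k}{k+2}}\Bigr\}\Bigr).
\]
\end{corollary}

\paragraph{Quality of the Bound.}
The first entry attains the minimum exactly when
\[
\alpha\ \ge\ H^{3/2}(L^2H)^{-k/4}.
\]
In this range $n^\star=\tilde\Theta(d(1+\sqrt{kH/\rho})H^3\alpha^{-2})$. Hence
no exponent of $H$, $\alpha$ or $\rho$ in \eqref{eq:pool} can be improved
uniformly, and its privacy term must carry the further factor $d\sqrt k$. Below
the threshold, the privacy term grows as $\alpha^{-2k/(k+2)}$. This is smaller
than $\alpha^{-2}$ in every dimension, but larger than the tabular order
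$\alpha^{-1}$ as soon as $k\ge3$.

For fixed $\alpha,\rho,L$ and dimensions, the privacy term grows with the
horizon as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Input dimension $k$ & $2$ & $3$ & $4$ & $5$ & $\ge6$\\
Exponent of $H$ & $5/2$ & $29/10$ & $19/6$ & $47/14$ & $7/2$\\
\bottomrule
\end{tabular}
\end{center}
The non-private exponent is $3$. Privacy is thus a lower-order cost for
$k\le3$ and the dominant cost for $k\ge4$.

\paragraph{Remark.}
Theorem~2 of \citet{cong} displays $\alpha^{-1}$, whereas their abstract and
proof give $\alpha^{-2}$. We compare with the latter and, as they do, take
their censoring term to vanish under full feedback. Theorem~\ref{thm:lower}
rules out the former. Our proofs do not use their analysis, and
Theorem~\ref{thm:upper} is not a guarantee for \texttt{POOL} itself.

\section{Conclusion}

For Lipschitz systems with exogenous inputs, the multiplicative privacy cost in
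\eqref{eq:pool} is necessary above an explicit accuracy threshold. Below it,
the optimal accuracy exponent of the privacy term is $2k/(k+2)$. Our bounds
leave a factor $w/d$ when the state dimension is much larger than the action
dimension. They do not determine the rate when $k=1$, $k\ge w$, or
$d>\min\{w,2^k\}$. The upper bound concerns sample size only, and we make no
claim of computational efficiency.

\appendix

\section{Example Application: Inventory Control}

Consider $d\ge2$ products with lost sales, so that $w=k=d$. The action raises
the stock $s$ to $y=s\vee a$, and demand $\xi$ leaves $f_h(b,\xi)=(y-\xi)^+$.
These dynamics satisfy Assumption~\ref{asp} in the $\ell_\infty$ norm. If the
data were collected at stock levels $\bar y_h$, the recorded sales
$\chi_h(\xi)=\xi\wedge\bar y_h$ give one-sided feedback with
$\lambda_h=(\bar y_h,\bar y_h)$.

With nonnegative holding costs $\mathsf h_h$ and shortage costs $\mathsf b_h$,
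the virtual reward used by \citet{cong} equals
\[
\mathsf b_h^\top(y_h\wedge\xi_h)-\mathsf h_h^\top(y_h-\xi_h)^+
=\mathsf b_h^\top y_h-(\mathsf b_h+\mathsf h_h)^\top s_{h+1}.
\]
Charge the last term to stage $h+1$, adding one final stage. All rewards are
then known functions of the state-action pair. If
$\|\mathsf b_h+\mathsf h_h\|_1\le1$, the map $r\mapsto(1+r)/2$ places them in
$[0,1]$ with $L=1$, so Theorem~\ref{thm:upper} applies.
Theorem~\ref{thm:lower} concerns the whole class in Assumption~\ref{asp}; this
separable example may be easier.

\section{Supporting Lemmas}\label{app:facts}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] zCDP budgets add under adaptive composition and are preserved by
post-processing. An $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP. Adding
independent Gaussian noise of variance $\Delta^2/(2\rho)$ to a vector of
$\ell_2$ sensitivity $\Delta$ is $\rho$-zCDP. The output laws of a $\rho$-zCDP
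algorithm on neighbors have KL divergence at most $\rho$ \citep{bs}.
\item[(F2)] If a score changes by at most $\Delta$ between neighbors, sampling
with density proportional to $e^{\gamma\score}$, relative to a finite
data-independent measure, is $2\gamma\Delta$-DP \citep{mt}.
\item[(F3)] If $\E_Qe^{tF}\le e^{t^2v/2}$ for all $t$, then
$\E_PF\le\sqrt{2v\,\mathrm{KL}(P\|Q)}$. This follows from the
Donsker--Varadhan formula.
\item[(F4)] If $G^1,\dots,G^n$ are independent copies of $G\in[0,1]$ and
$0<t\le1$, then each of $\pm(\frac1n\sum_iG^i-\E G)$ is at most
$t\Var G+\iota/(nt)$ with probability at least $1-e^{-\iota}$. This is
Chernoff's bound with $e^x\le1+x+x^2$ for $x\le1$.
\end{enumerate}

\section{Private Components}

In this section the data are $n$ arbitrary points of a finite set $\mathcal X$
with $|\mathcal X|\ge3$. Their counting measure is $D$, their empirical law is
$\hat p=D/n$, and $\hat pg=\E_{\hat p}g$. For a finite family $\mathcal F$ and a
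budget $\rho_0$, write
\[
C(\mathcal F)=\sqrt{\frac{\log|\mathcal X|}{\rho_0}}\,\log(2|\mathcal F|).
\]
Here $\tilde O$ hides powers of logarithms of $n$, $\log|\mathcal X|$,
$1/\delta$ and the accuracy parameters.

\paragraph{Private Counts.}
The first lemma is a zCDP counterpart of Theorem~3.1 of \citet{prem}, which is
stated for approximate privacy. We keep their scheme of combining disjoint
violated queries and removing a part of the domain on which the estimate is
accurate. We replace their monitoring subroutine by one draw from the
exponential mechanism. The linear weight update is that of \citet{cms}.

\begin{lemma}\label{lem:counts}
Let $\mathcal F$ be a family of subsets of $\mathcal X$, and let
$0<\zeta\le1$. A $\rho_0$-zCDP algorithm outputs a measure $\tilde D$ such that,
with probability at least $1-\delta$,
\[
|\tilde D(A)-D(A)|\le\zeta D(A)+\tilde O(C(\mathcal F))/\zeta
\qquad\text{for all }A\in\mathcal F.
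\]
\end{lemma}

\begin{proof}
Set
\[
J=\Bigl\lceil\log_2\frac{2n}\delta\Bigr\rceil,\quad
R=\Bigl\lceil\frac{8\log(n|\mathcal X|)}{\zeta^2}\Bigr\rceil,\quad
\delta'=\frac\delta{4JR},\quad
\varpi=\frac{\delta'}{4|\mathcal F|},\quad
\gamma=\sqrt{\frac{\rho_0}{8JR}},
\]
and let $\kappa_0=\gamma^{-1}\log(1/(\varpi\delta'))$.

\emph{Algorithm.} Maintain an active set $U$, initially $\mathcal X$. A
\emph{list} $\ell$ is a finite, possibly empty, sequence of pairs in
$\mathcal F\times\{\pm1\}$. For $x\in U$, let $\ell(x)$ be the sign of the first
set in the list that contains $x$, or $0$ if there is none. Put
$Z(\ell)=\{x\in U:\ell(x)=0\}$. For a positive measure $q$ on $U$, define
\[
\score_q(\ell)=\sum_{x\in U}
\bigl[\ell(x)(D(x)-q(x))-\zeta|\ell(x)|D(x)\bigr].
\]
Run $J$ phases. Each starts from $q_1\equiv1/|\mathcal X|$ on $U$. For
$t=1,\dots,R$, draw $\ell_t$ with probability proportional to the weight
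$\varpi^{\mathrm{length}(\ell)}\exp(\gamma\score_{q_t}(\ell))$, and set
$q_{t+1}=q_t(1+\zeta\ell_t/2)$. Then choose $t\in[R]$ uniformly, define
$\tilde D=q_t$ on $Z(\ell_t)$, and remove $Z(\ell_t)$ from $U$. After the last
phase, set $\tilde D=0$ on $U$.

\emph{Privacy.} The base measure is finite because
$2|\mathcal F|\varpi=\delta'/2<1$. Given earlier outputs, each record
contributes a number in $[-1-\zeta,1-\zeta]$ to the score. The sensitivity is
therefore at most $2$. By (F1) and (F2), the total budget is
$8\gamma^2JR=\rho_0$.

\emph{One draw.} Call a draw $\ell$ good if $\score_q(\ell)\ge0$ and, with
$Z=Z(\ell)$,
\begin{equation}\label{eq:local}
|D(A\cap Z)-q(A\cap Z)|\le\zeta D(A\cap Z)+\kappa_0
\qquad\text{for all }A\in\mathcal F.
\end{equation}
The empty list has weight $1$. Lists of negative score have total weight at
most $\sum_{i\ge1}(\delta'/2)^i\le\delta'$.

If $\ell$ violates \eqref{eq:local}, append a violating set with the sign of
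its error. This raises the score by more than $\kappa_0$, so it multiplies the
weight by at least $\varpi e^{\gamma\kappa_0}=1/\delta'$. The resulting map on
lists is injective, since deleting the last pair recovers $\ell$. Lists that
violate \eqref{eq:local} thus have probability at most $\delta'$. Consequently
all $JR$ draws are good with probability at least $1-\delta/2$.

\emph{One phase.} Suppose that $D(U)\ge1$ and that all draws of the phase are
good. Let $\Phi(q)=\sum_{x\in U}(D(x)\log q(x)-q(x))$. Maximizing each summand
gives $\Phi\le D(U)(\log n-1)$, while $\Phi(q_1)\ge-D(U)\log|\mathcal X|-1$.
So $\Phi$ rises by at most $D(U)\log(n|\mathcal X|)$. Using
$\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
\[
\Phi(q_{t+1})-\Phi(q_t)\ge\frac\zeta2\score_{q_t}(\ell_t)
+\frac{\zeta^2}4D(U\setminus Z(\ell_t)).
\]
Summing shows that $\frac1R\sum_tD(U\setminus Z(\ell_t))\le D(U)/2$. This also
holds if $D(U)=0$.

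\emph{All phases.} The expectation of
$D(U)\,\mathbb I\{\text{all draws so far are good}\}$ is therefore at least
halved in each phase. It ends at most $n2^{-J}\le\delta/2$. With probability at
least $1-\delta$, all draws are good and the final active set contains no data.
Adding \eqref{eq:local} over the $J$ disjoint removed sets then bounds the error
by $\zeta D(A)+J\kappa_0$. Finally,
$J\kappa_0=\tilde O(C(\mathcal F))/\zeta$.
\end{proof}

\paragraph{Private Backups with Small Variance.}
Applying Lemma~\ref{lem:counts} to level sets, at all scales $\zeta$, gives an
error that adapts to the variance.

\begin{lemma}\label{lem:variance}
Let $\mathcal G$ be a finite family of functions $\mathcal X\to[0,1]$, and let
$\theta,\kappa\in(0,1]$. Given $n=\tilde O(C(\mathcal G)/(\theta\kappa))$
points, a $\rho_0$-zCDP algorithm outputs numbers $\tilde g$ such that, with
probability at least $1-\delta$,
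\[
|\tilde g-\hat pg|\le\theta\Var_{\hat p}(g)+\kappa
\qquad\text{for all }g\in\mathcal G.
\]
\end{lemma}

\begin{proof}
Let $K=\lceil6/\kappa\rceil$. Let $\mathcal F$ consist of the sets
$\{g\ge i/K\}$, for $g\in\mathcal G$ and $i\in[K]$, and their complements. Run
Lemma~\ref{lem:counts} for every power of two $\zeta\in[\theta/(8K),1/2]$,
dividing the budget and the failure probability equally. For a known
$\eta=\tilde O(C(\mathcal G)/n)$, with probability at least $1-\delta$ the law
$p=\hat p$ satisfies
\[
|\tilde D_\zeta(A)/n-p(A)|\le\zeta p(A)+\eta/\zeta
\qquad\text{for all }A\in\mathcal F\text{ and all these }\zeta.
\]
Choose a probability vector $\tilde p$ satisfying these constraints, or a fixed
one if none exists, and output $\tilde g=\tilde pg$. This is post-processing.

Work on the above event and put $\err(A)=|\tilde p(A)-\hat p(A)|$. Then
$\err(A)\le\zeta(2\hat p(A)+\err(A))+2\eta/\zeta$, so
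$\err(A)\le4\zeta\hat p(A)+4\eta/\zeta$. For $t\in[1/K,1]$, choosing
$\zeta\in(\theta t/8,\theta t/4]$ gives
\begin{equation}\label{eq:tail}
\err(A)\le\theta t\,\hat p(A)+\frac{32\eta}{\theta t}.
\end{equation}
Fix $g$ and let $t_i=|i/K-\hat pg|$. Let $A_i=\{g\ge i/K\}$ if $i/K>\hat pg$,
and let $A_i$ be the complement of this set otherwise. Rounding $g$ down to a
multiple of $1/K$ shows that
\[
|\tilde pg-\hat pg|\le\frac1K+\frac1K\sum_{i=1}^K\err(A_i).
\]
At most two indices have $t_i<1/K$; for these use $\err\le1$. Let $I$ be the
set of other indices, and use \eqref{eq:tail} with $t=t_i$. A point $x$ with
$|g(x)-\hat pg|=v$ lies in at most $Kv$ of the sets $A_i$ with $i\in I$, and
each of these has $t_i\le v$. Hence
\[
\frac1K\sum_{i\in I}t_i\,\hat p(A_i)\le\Var_{\hat p}(g),\qquad
\frac1K\sum_{i\in I}\frac1{t_i}\le2(1+\log K).
\]
The error is at most $\theta\Var_{\hat p}(g)+3/K+64\eta(1+\log K)/\theta$. The
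last two terms sum to at most $\kappa$ at the stated sample size.
\end{proof}

\paragraph{Private Backups in Low Dimension.}
For Lipschitz functions, we estimate the coarse scales by noisy histograms and
apply Lemma~\ref{lem:variance} only to the remainder.

\begin{lemma}\label{lem:smooth}
Let $k\ge2$, $\mathcal X\subset[0,1]^k$, $0<\kappa\le1\le L$, and
$B=(L/\kappa)^{2k/(k+2)}$. Let $\mathcal G$ be a finite family of functions on
$[0,1]^k$ that are $L$-Lipschitz in $\ell_\infty$. Given
$n=\tilde O(C(\mathcal G)B)$ points, a $\rho_0$-zCDP algorithm estimates every
$\hat pg$, $g\in\mathcal G$, within $\kappa$ with probability at least
$1-\delta$.
\end{lemma}

\begin{proof}
Note that $LB^{-1/k}=\kappa\sqrt B$. Let $J=\lfloor k^{-1}\log_2B\rfloor$, and
let $\Pi_j(x)$ be the center of the dyadic cell of side $2^{-j}$ that contains
$x$. Decompose
\[
g=g\circ\Pi_0+\sum_{j=1}^J(g\circ\Pi_j-g\circ\Pi_{j-1})+(g-g\circ\Pi_J).
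\]
The first term is a known constant. The $j$th increment is constant on each of
$2^{jk}$ cells and has absolute value at most $L2^{-j}$.

Release the empirical frequencies of all cells at levels $1,\dots,J$, with
independent Gaussian noise of variance $v=2J/(n^2\rho_0)$. Their joint $\ell_2$
sensitivity is at most $\sqrt{2J}/n$, so this costs $\rho_0/2$. The resulting
estimate of the mean of the middle sum has a centered Gaussian error with
variance at most
\[
vL^2\sum_{j=1}^J2^{j(k-2)}\le vJL^2B^{1-2/k}
=\frac{2J^2\kappa^2B^2}{n^2\rho_0}.
\]
At the stated sample size, a union bound makes all these errors at most
$\kappa/2$ with probability at least $1-\delta/2$.

The remainder has absolute value at most $L2^{-J-1}\le\kappa\sqrt B$. Apply
Lemma~\ref{lem:variance} to the functions
$\frac12+(g-g\circ\Pi_J)/(2\kappa\sqrt B)$, with budget $\rho_0/2$, failure
probability $\delta/2$, and both accuracy parameters equal to $1/(8\sqrt B)$.
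This needs $\tilde O(C(\mathcal G)B)$ points and estimates the mean of each
remainder within $\kappa/2$.
\end{proof}

\section{Proof of Theoretical Results}

\subsection{Values in the Hard Instance}

\begin{lemma}
The hard instance of Section~\ref{sec:ingredients} satisfies
Assumption~\ref{asp} and has radial rewards.
\end{lemma}

\begin{proof}
We have $\|s\|\le\|s\|_\infty\le2\|s\|$. For two arguments $(s,a,\xi)$ and
$(\bar s,\bar a,\bar\xi)$, the Lipschitz property of $\phi$ gives
\[
|z'-\bar z'|\le2\|s-\bar s\|+\|a-\bar a\|_\infty+\|\xi-\bar\xi\|_\infty.
\]
The distance between the next states is
$\frac12(|z'-\bar z'|+\|\xi-\bar\xi\|_\infty)$ for $h<T$, is
$\frac12|z'-\bar z'|$ for $h=T$, and is $\|s-\bar s\|$ afterwards. Each obeys
the required bound. The rewards are radial by definition, and they differ by at
most $\frac L2\|b-\bar b\|_\infty\le L\dist(b,\bar b)$.
\end{proof}

After stage $T$ the state is frozen and the action $0$ maximizes the reward. We
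may therefore assume that all policies play $0$ after stage $T$. For the
learner, this is post-processing that cannot lower the value.

Let $\omega=\beta/\sqrt M$. We will choose parameters satisfying
\begin{equation}\label{eq:cond}
16M^{1/k}\tau\le1,\qquad 8LT\tau\omega\le1,\qquad
32L^2T\tau^2\log(300/\omega)\le1.
\end{equation}
For arrays indexed by $[T]\times[d]\times[M]\times[k]$, let
$\langle\cdot,\cdot\rangle$ be the \emph{average} of the entrywise products.
Define the isometry
\[
(\mathcal W\mu)_{h,j,m',l}=\frac1{\sqrt M}\sum_{m=1}^MW_{m'm}\,\mu_{h,j,m,l},
\qquad \nu=\mathcal W\mu.
\]
Summarize a policy by its average actions
\[
\bar a^\pi_{h,j,m',l}
=\E_\pi[\,2a_{h,j}-1\mid m_{h-1}=m',\ l_{h-1}=l\,]\in[-1,1].
\]
The action $a_h$ is chosen before $\xi_h$ is drawn. So the stage-$h$ entries of
$\bar a^\pi$ depend only on $\pi$ and on the earlier biases $\mu_{<h}$.

\begin{lemma}\label{lem:value}
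Under \eqref{eq:cond}, there is a number $\Xi\ge LHT\tau\omega/12$, independent
of $\mu$ and $\pi$, such that
\[
\Bigl|\frac{v^\star-v^\pi}{\Xi}
-\bigl(\langle\mathbf 1,|\nu|\rangle-\langle\bar a^\pi,\nu\rangle\bigr)\Bigr|
\le\frac1{50}.
\]
\end{lemma}

\begin{proof}
Fix $\mu$ and $\pi$. Write $\phi_h=\phi(u_h,a_h,\xi_h)$, and let
$z_{\rm end}\in[0,1/L]$ be the value of $z'$ at stage $T$. Then
\[
v^\pi=(H-T)-\Gamma\,\E z_{\rm end},\qquad
\Gamma=(H-T)\frac L4\sqrt{\frac w{w+d}}\ge\frac{LH}{12},
\]
where we used $d\le w$. Put $\Xi=\Gamma T\tau\omega$. Given the history and
$a_h$, the conditional mean of $\phi_h$ is
\[
\bar\phi_h=\frac{\tau\omega}d\sum_{j=1}^d(2a_{h,j}-1)\,
\nu_{h,j,m_{h-1},l_{h-1}}.
\]
The pairs $(m_{h-1},l_{h-1})$ are independent and uniform under every policy.
Hence $\E\sum_{h\le T}\phi_h=T\tau\omega\langle\bar a^\pi,\nu\rangle$.

It remains to control clipping. We have $|\bar\phi_h|\le\psi_h$, where
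\[
\psi_h=\frac{\tau\omega}d\sum_{j=1}^d|\nu_{h,j,m_{h-1},l_{h-1}}|.
\]
The variables $\psi_h$ are independent. They lie in $[0,\tau]$ because
$|\nu|\le\sqrt M$ entrywise. Since $\mathcal W$ is an isometry,
\[
\E\sum_h\psi_h=T\tau\omega\langle\mathbf 1,|\nu|\rangle
\le T\tau\omega\le\frac1{8L}.
\]
Let $p_0=\exp(-1/(32L^2T\tau^2))$, so that $p_0\le\omega/300$. Hoeffding's
inequality gives $\Pr(\sum_h\psi_h>1/(4L))\le p_0$. Each martingale increment
$\phi_h-\bar\phi_h$ lies in a predictable interval of length $2\tau$. The
maximal Azuma--Hoeffding inequality therefore gives
\[
\Pr\Bigl(\max_{t\le T}\Bigl|\sum_{h\le t}(\phi_h-\bar\phi_h)\Bigr|
>\frac1{4L}\Bigr)\le2p_0.
\]
Outside these two events, the walk starting at $1/(2L)$ is never clipped. In
all cases, clipping changes each step by at most $\tau$. Therefore
\[
\Bigl|\E z_{\rm end}-\frac1{2L}+T\tau\omega\langle\bar a^\pi,\nu\rangle\Bigr|
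\le3p_0T\tau\le\frac{T\tau\omega}{100}.
\]
So $v^\pi$ is within $\Xi/100$ of a fixed constant plus
$\Xi\langle\bar a^\pi,\nu\rangle$. The maximum of this inner product over
policies is $\langle\mathbf 1,|\nu|\rangle$. It is attained by reading
$(m_{h-1},l_{h-1})$ from the state and playing
$a_{h,j}=\mathbb I\{\nu_{h,j,m_{h-1},l_{h-1}}>0\}$. Subtracting the two
estimates proves the lemma.
\end{proof}

\subsection{What a Private Policy Can Reveal}

Give $\mu$ independent entries, uniform on $[-1,1]$. Draw $n$ records, and let
$\widetilde\pi$ be the learner's output. For an index $e=(h,j,m,l)$, put
\[
y_e=\E[\mu_e\mid\widetilde\pi,\mu_{<h}]\in[-1,1],\qquad
Y=\E\langle y,y\rangle.
\]
Conditioning on $\mu_{<h}$ accounts for everything that a policy could learn
while it runs.

\begin{lemma}\label{lem:finger}
Every learner satisfies $Y\le n\beta^2/(4dM)$. A $\rho$-zCDP learner also
satisfies
\[
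Y\le\frac{n\beta}{dM}\sqrt{\frac\rho{2Tk}}.
\]
An $(\epsilon,\delta_0)$-DP learner as in Theorem~\ref{thm:lower} satisfies
$Y\le3n\beta\epsilon/(dM\sqrt{Tk})$.
\end{lemma}

\begin{proof}
For record $i$ and $e=(h,j,m,l)$, define
\[
S_e^i=\mathbb I\{(j_h^i,m_h^i)=(j,m)\}\;
\frac{1-\mu_e^2}{1-\beta^2\mu_e^2}\;\beta\,(x_{h,l}^i-\beta\mu_e).
\]
This is $1-\mu_e^2$ times the derivative in $\mu_e$ of the log-likelihood of
record $i$.

There are finitely many possible datasets, and $y_e$ is a function of
$(\widetilde\pi,\mu_{<h})$. Hence $G_e(\mu)=\E[y_e\mid\mu]$ is a polynomial in
$\mu_e$, which enters only through the likelihood of the data. Differentiating
and then integrating by parts on $[-1,1]$ gives
\begin{equation}\label{eq:finger}
\E\Bigl[y_e\sum_{i=1}^nS_e^i\Bigr]
=\E\Bigl[(1-\mu_e^2)\frac{\partial G_e}{\partial\mu_e}\Bigr]
=2\E[\mu_ey_e]=2\E y_e^2.
\end{equation}
Given $\mu$, the variables $S_e^1,\dots,S_e^n$ are independent and centered,
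with variance at most $\beta^2/(dM)$. Cauchy--Schwarz in \eqref{eq:finger}
gives $4\E y_e^2\le n\beta^2/(dM)$. This is the first claim.

For the second, condition on $\mu$, fix $i$, and let $F_i=\sum_ey_eS_e^i$. This
is a function of record $i$ and $\widetilde\pi$. Let $P$ be their joint law and
$Q$ the product of their marginals. The law $Q$ arises by replacing record $i$
with an independent copy before running the learner. By (F1) and joint
convexity of KL divergence, $\mathrm{KL}(P\|Q)\le\rho$.

Under $Q$, condition also on $\widetilde\pi$ and on all pairs $(j_h^i,m_h^i)$.
Only $Tk$ summands of $F_i$ can be nonzero. They are independent and centered,
and each lies in an interval of length at most $2\beta$. Hoeffding's lemma
gives $\E_Qe^{tF_i}\le e^{t^2\beta^2Tk/2}$. By (F3),
$\E_PF_i\le\beta\sqrt{2Tk\rho}$. Summing \eqref{eq:finger} over $e$ now yields
\[
2TdMk\,Y=\sum_{i=1}^n\E F_i\le n\beta\sqrt{2Tk\rho}.
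\]

Under $(\epsilon,\delta_0)$-DP, the laws $P$ and $Q$ satisfy the DP inequality
in both directions. Also $|F_i|\le2\beta Tk$, and under $Q$ the positive and
negative parts of $F_i$ have equal means, at most $\beta\sqrt{Tk}/2$.
Integrating their tails gives
\[
\E_PF_i\le\sinh(\epsilon)\,\beta\sqrt{Tk}+4\delta_0\beta Tk
\le6\epsilon\beta\sqrt{Tk}.
\]
The last claim follows by the same summation.
\end{proof}

\subsection{Lower Bound: Theorem~\ref{thm:lower}}

\begin{proof}
Set $\tau=120\alpha/(LHT\omega)$, and suppose for now that \eqref{eq:cond}
holds. Then $\Xi\ge10\alpha$.

\emph{Success forces $Y\ge1/100$.} Each entry of $\nu$ is a normalized signed
sum of independent uniform variables, so $\E\nu_e^2=1/3$ and
$\E\nu_e^4\le1/3$. H\"older's inequality gives
\[
\E|\nu_e|\ge\frac{(\E\nu_e^2)^{3/2}}{(\E\nu_e^4)^{1/2}}\ge\frac13.
\]
The stage-$h$ entries of $\bar a^{\widetilde\pi}$ are functions of
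$(\widetilde\pi,\mu_{<h})$, and $\mathcal W$ acts within each stage. Thus
\[
\E\langle\bar a^{\widetilde\pi},\nu\rangle
=\E\langle\bar a^{\widetilde\pi},\mathcal Wy\rangle\le\sqrt Y.
\]
By Lemma~\ref{lem:value},
$\E[v^\star-v^{\widetilde\pi}]\ge\Xi(\frac13-\sqrt Y-\frac1{50})$.

The same lemma bounds the gap by $2.02\,\Xi$ for every $\mu$, because
$\langle\mathbf 1,|\nu|\rangle\le1$. A successful learner therefore has
expected gap at most $\alpha+2.02\,\Xi/20\le0.201\,\Xi$. Together these
inequalities give $Y\ge1/100$. By Lemma~\ref{lem:finger},
\begin{equation}\label{eq:two}
n\ge\frac{dM}{25\beta^2}\qquad\text{and}\qquad
n\ge\frac{dM}{100\beta}\sqrt{\frac{2Tk}\rho}.
\end{equation}

\emph{Admissible parameters.} Let $N=H^3/\alpha^2$ and $c_1=10^{-8}$. We have
$N\ge c_0^{-2}$. Since $k\ge2$, we also have $\sqrt N\le\Psi\le N$. Take
$c_0\le1/960$ small enough that $c_1\sqrt N/\log N\ge1$ always holds. We claim
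that \eqref{eq:cond} follows from
\begin{equation}\label{eq:suff}
\frac{M^{1/k}}\omega\le10^{-4}\,\frac{LH^2}\alpha,\qquad
\omega^{-2}\le\frac{c_1N}{\log N}.
\end{equation}
Indeed, $T\ge H/3$ gives $16M^{1/k}\tau\le5760\cdot10^{-4}<1$. Next,
$8LT\tau\omega=960\alpha/H\le1$. Finally, $\log(300/\omega)\le\log N$, so
\[
32L^2T\tau^2\log(300/\omega)
\le\frac{96\cdot120^2\log N}{N\omega^2}\le96\cdot120^2c_1<1.
\]

\emph{Two choices.} First take $M=1$ and $\beta^{-2}=c_1N/\log N$. Then
\eqref{eq:suff} holds because $\sqrt N\le LH^2/\alpha$. The first bound in
\eqref{eq:two} gives $n=\Omega(dN/\log N)$.

Second, take $\beta=1$, and let $M$ be the largest power of two not exceeding
$c_1\Psi/\log N$. Then $\omega^{-2}=M\le c_1N/\log N$, and
\[
\frac{M^{1/k}}\omega=M^{\frac{k+2}{2k}}\le\sqrt{c_1}\,\frac{LH^2}\alpha.
\]
So \eqref{eq:suff} holds again. The second bound in \eqref{eq:two} gives
$n=\Omega(d\sqrt{kH/\rho}\,\Psi/\log N)$.

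Use whichever system gives the larger bound. For $(\epsilon,\delta_0)$-DP, use
the last claim of Lemma~\ref{lem:finger} in place of the second.
\end{proof}

\subsection{Privacy and Sample Complexity: Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Privacy.} The data affect the output only through $H$ adaptive releases,
each $\rho/H$-zCDP. Part (1) follows from (F1).

\emph{Regularity.} By backward induction, $Q_h$ and $V_h$ are
$\Lambda_h$-Lipschitz, for $\dist$ and $\|\cdot\|$ respectively, with values in
$[0,(H-h+1)/H]$. Thus $g_b(\xi)=V_{h+1}(f_h(b,\xi))$ takes values in $[0,1]$ and
is $\Lambda_{h+1}$-Lipschitz in each of $b$ and $\xi$, where
$\Lambda_{h+1}\le L$. Moreover,
\[
\log|\mathcal B_h|=\tilde O(w+d),\quad \log|\mathcal X|=\tilde O(k),\quad
\frac1{\theta\kappa}=\frac{38^2H^3}{\alpha^2},\quad
\frac L\kappa=\frac{38LH^2}\alpha.
\]
The stated sample size therefore suffices for the lemma used in the algorithm.
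With probability at least $1-\delta/2$, for all $h$ and $b\in\mathcal B_h$,
\begin{equation}\label{eq:release}
|\tilde g_b-\hat p_hg_b|\le\theta\Var_{\hat p_h}(g_b)+\kappa.
\end{equation}

\emph{Sampling error.} The function $V_{h+1}$ depends only on observations from
later stages and on the algorithm's coins. It is independent of the stage-$h$
inputs, and we condition on it. Write $\sigma_h^2(b)=\Var g_b(\xi_h)$.

For $b\in\mathcal B_h$, one-sided feedback gives $g_b(o_h^i)=g_b(\xi_h^i)$.
These values $G^i$ are independent, with mean $P_hV_{h+1}(b)$ and variance
$\sigma_h^2(b)$. Let $\iota=\log(6H|\mathcal B_h|/\delta)$. The stated sample
size ensures $n\ge\iota/(\theta\kappa)$. Apply (F4) to $G^i$ with $t=\theta$,
and to $(G^i-\E G^i)^2$ with $t=1$. With probability at least $1-\delta/2$, for
all $h$ and $b\in\mathcal B_h$,
\[
\Bigl|\frac1n\sum_iG^i-P_hV_{h+1}(b)\Bigr|\le\theta\sigma_h^2(b)+\kappa,\qquad
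\frac1n\sum_i(G^i-\E G^i)^2\le2\sigma_h^2(b)+\kappa.
\]
Rounding changes each $G^i$ by at most $\kappa$, so
$\Var_{\hat p_h}(g_b)\le2\sigma_h^2(b)+3\kappa$. Combining these bounds with
\eqref{eq:release},
\begin{equation}\label{eq:grid}
|\tilde g_b-P_hV_{h+1}(b)|\le3\theta\sigma_h^2(b)+4\kappa
\qquad(b\in\mathcal B_h).
\end{equation}
Fix an outcome of the data and coins on which \eqref{eq:grid} holds at every
stage. All expectations below are over a fresh episode.

\emph{Extension from the grid.} On $[0,1]$-valued random variables, the two
functionals $G\mapsto\E G\pm3\theta\Var G$ are $1$-Lipschitz in the supremum
norm. Indeed, their derivatives in a direction $U$ are
$\E[(1\pm6\theta(G-\E G))U]$, and these weights are nonnegative with mean one.
Hence $P_hV_{h+1}\pm3\theta\sigma_h^2$ are $\Lambda_{h+1}$-Lipschitz functions
of $b$. It follows that, for every pair $b$,
\begin{equation}\label{eq:bellman}
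-e_h^-(b)\le Q_h(b)-r_h(b)/H-P_hV_{h+1}(b)\le e_h^+(b),
\end{equation}
where
\[
e_h^+(b)=3\theta\sigma_h^2(b)+4\kappa,\qquad
e_h^-(b)=3\theta\sigma_h^2(b)+6\kappa+2L\dist(b,b\wedge\lambda_h).
\]
For the upper inequality, apply \eqref{eq:grid} to each term of the maximum
that defines $Q_h$. For the lower one, keep only a grid point within $\kappa/L$
of $b\wedge\lambda_h$. Clipping preserves both inequalities, because
$r_h/H+P_hV_{h+1}$ lies in the clipping interval.

\emph{The learned policy.} Let $\mathcal E^+=\E_{\widetilde\pi}\sum_he_h^+(b_h)$.
Under $\widetilde\pi$ we have $V_h(s_h)=Q_h(b_h)$. Telescoping
\eqref{eq:bellman} gives
\[
\E V_1(s_1)\le v^{\widetilde\pi}/H+\mathcal E^+.
\]
Since $V_{H+1}=0$ and $x^2-y^2\le2(x-y)^+$ on $[0,1]^2$,
\[
\E_{\widetilde\pi}\sum_h\sigma_h^2(b_h)
\le\E_{\widetilde\pi}\sum_h\bigl[V_h(s_h)^2-(P_hV_{h+1}(b_h))^2\bigr]
\le2+2\mathcal E^+.
\]
As $H\kappa=\theta\le1/38$, we obtain
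$\mathcal E^+\le10\theta+6\theta\mathcal E^+$, and so
$\mathcal E^+\le20\theta$.

\emph{A comparison policy.} For any $\pi$, let
$\mathcal E^-=\E_\pi\sum_he_h^-(b_h)$. Now $V_h(s_h)\ge Q_h(b_h)$, so
\eqref{eq:bellman} gives
\[
\E V_1(s_1)\ge v^\pi/H-\mathcal E^-.
\]
Applying the variance calculation to $1-V_h$,
\[
\E_\pi\sum_h\sigma_h^2(b_h)
\le1+\E_\pi\sum_h\bigl[(1-V_h(s_h))^2-(1-P_hV_{h+1}(b_h))^2\bigr]
\le1+2\mathcal E^-.
\]
Thus $\mathcal E^-\le9\theta+6\theta\mathcal E^-+2L\Out(\pi)$, and so
$\mathcal E^-\le18\theta+4L\Out(\pi)$. Altogether,
\[
v^\pi-v^{\widetilde\pi}\le H(\mathcal E^++\mathcal E^-)
\le38\theta H+4LH\Out(\pi)=\alpha+4LH\Out(\pi).\qedhere
\]
\end{proof}

\end{document}
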